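# From Expected Adversarial Risk to Attack Success Rate: The Worst-Case Sample Cost of a White-Box Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Adversarial Risk (EAR) is the probability, over the training set, that a learned classifier errs at a fixed point. It controls an attacker who knows the data distribution and the learning algorithm. Attack success rate (ASR) concerns an attacker who also sees the trained model. We determine how much more data the second attacker forces a learner to use, in the worst case over families of distributions.

Consider binary labels and a fixed additive tolerance below $1/2$. We study the factor by which the sample size must grow to turn an EAR guarantee at radius $1$ into an ASR guarantee at radius $\rho$. For every norm on $\mathbb R^d$, this factor is $\Theta(d)$ at each fixed $\rho\in(0,1)$ and infinite at $\rho=1$. For $\ell_p$ attacks with $d\ge2$, it is $\Theta(1+d\rho^{\min(p,2)}\omega)$ uniformly in $d$ and $\rho$, with constants depending on $p$ and the tolerance. Here $\omega$ grows like $\log\frac1{1-\rho}$ for $1<p<\infty$ and like $\log\log\frac1{1-\rho}$ for $p\in\{1,\infty\}$. One black-box conversion attains all these rates, although we do not claim that it is computationally efficient. The lower bounds apply to every learner, including purification pipelines trained on the sample.

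## 1 Introduction

A trained classifier is random because its training set is random. Anonymous (2027) take this randomness as the source of adversarial vulnerability. They measure it by Expected Adversarial Risk and explain adversarial purification as movement toward points of lower EAR. Since EAR concerns one point at a time, classical limit theorems apply to it.

Defenses, however, are judged by ASR, which requires one trained model to be correct at all points of a perturbation ball simultaneously. Anonymous (2027, Appendix B) show that expected ASR equals the average of the largest EAR in the ball, provided the error events in each ball are nested. They leave open what can be said without such an assumption.

For a fixed learner, nothing can be said. Forcing the label $0$ on one randomly shifted copy of $\mathbb Q^d$, and the label $1$ on another, leaves EAR unchanged and makes every point attackable. The meaningful question is about the data. If $n$ samples suffice for small EAR, how many suffice for small ASR, possibly with a different learner?

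We answer this question for arbitrary families of distributions. The main idea is that a robust classifier only has to settle conflicts between differently labeled points whose perturbation balls meet. We settle each conflict by an ensemble vote on the overlap of the two balls. The cost of making all these votes reliable is a geometric quantity attached to the norm. For $\ell_p$ attacks, no learner does better by more than a constant factor.

The contributions are as follows.

- We convert any binary learner on $n$ samples into a learner on $mn$ samples. Its ASR at radius $\rho<1$ exceeds the original EAR at radius $1$ by at most $\sqrt{\Lambda/m}$, where $\Lambda$ depends only on the norm and $\rho$ (Theorem 1). No assumption is made on the distribution or on the dependence between errors.
- We show that a factor linear in the dimension is necessary for every norm (Theorem 2). Without a loss in radius, no finite factor suffices (Proposition 2).
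- We determine the order of the optimal factor for every $\ell_p$ norm, every $d\ge2$ and every $\rho\in(0,1)$ (Theorem 3).

## 2 Preliminaries

**Learners and perturbations.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$, and write $B(x,r)=x+rB$. Labels lie in $\{0,1\}$ unless stated otherwise. A learner $A$ maps a sample $\mathcal D_n\sim P^n$ and a random seed to a classifier $f$. We assume that $f(z)$ is jointly measurable in the sample, the seed and $z$, and we work with completed measures. By scaling, EAR is measured at radius $1$ and ASR at radius $\rho\in(0,1]$. Throughout, $\gamma=1-\rho$.

**Two orders of play.** Define
$$e(z,y)=\mathbb P\big(f(z)\ne y\big),\qquad \bar e(x,y)=\sup_{z\in B(x,1)}e(z,y),$$
where the probability is over the sample and the seed. The two risks are
$$\mathrm{EAR}(A,P,n)=\mathbb E_{(x,y)\sim P}\,\bar e(x,y),$$
$$\mathrm{ASR}_\rho(A,P,n)=\mathbb E_{(x,y)\sim P}\,\mathbb P\big(\exists z\in B(x,\rho):f(z)\neq y\big).$$
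The first bounds every attack that is independent of the trained model, including transfer from an independently trained surrogate. For a family $\mathcal P$ of distributions, $\mathrm{EAR}^*(\mathcal P,n)$ and $\mathrm{ASR}^*_\rho(\mathcal P,n)$ denote $\inf_A\sup_{P\in\mathcal P}$ of these risks.

**The reference label.** We compare predictions with the label of the clean point. Anonymous (2027) use the Bayes label of the perturbed point. Call $P$ *separated* if the supports of its classes are more than $2$ apart. The Bayes rule can then be chosen constant on the unit ball around each data point, and the two conventions agree. All our lower bounds use separated distributions. Theorem 1 is pointwise, so it covers the other convention wherever the Bayes label is constant on $B(x,1)$.

**Purification.** A purifier and a classifier fitted to the same sample together form a learner. Test-time randomness does not lower $\mathrm{ASR}^*$ for binary labels. Indeed, suppose a trained pipeline outputs $1$ with probability $q(z)$. Draw one uniform $U\in[0,1]$ at training time and use $\mathbb I\{q(z)>U\}$. The probability that this classifier errs somewhere in a ball equals the supremum of the pipeline's error probability on that ball.

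## 3 From Pointwise Risk to Robustness

This section defines the quantity of interest, explains the conversion in one dimension, and then states it for all norms.

### 3.1 The price of adaptivity

**Definition 3.1 (Price of adaptivity).** For $\alpha\in(0,1/2)$, let $m_\alpha(\|\cdot\|,\rho)$ be the least integer $m\ge1$ such that
$$\mathrm{ASR}^*_\rho(\mathcal P,mn)\le \mathrm{EAR}^*(\mathcal P,n)+\alpha$$
for every $n\ge1$ and every family $\mathcal P$ of distributions on $\mathbb R^d\times\{0,1\}$. Set $m_\alpha=\infty$ if there is no such integer.

### 3.2 Warm-up: Conflicts on the line

Train $m$ classifiers on independent samples. A standard way to make their majority vote correct on an interval is to round each query to a grid of mesh $\gamma$ and take a union bound. This uses $m$ of order $\log(1/\gamma)$.

One can do better. Suppose $x$ claims label $0$, $x'$ claims label $1$, and their attack intervals meet. Then $B(x,1)$ and $B(x',1)$ overlap in length at least $2\gamma$. Let the ensemble vote on average over this overlap. Seen from $x$, every overlap starts at an endpoint of $B(x,1)$, and the overlaps occur on only about $\log(1/\gamma)$ length scales. This suggests that $m$ of order $\log\log(1/\gamma)$ is enough. The next definition makes the count precise.

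### 3.3 Generalization to arbitrary norms

A *kernel* is a nonnegative Borel function $g$ that vanishes outside $B$ and satisfies $\int g^2=1$. Its *overlap exponent* is
$$\Lambda(g,\rho)=\sup_{\|v\|\le2\rho}\Big(-\log\int g(z)g(z-v)\,dz\Big).$$

**Theorem 1 (Conversion from EAR to ASR).** *Let $g$ be a kernel with $\Lambda=\Lambda(g,\rho)<\infty$. Let $A$ be a learner on $n$ samples, and let $m\ge1$. One can combine the outputs of $A$ on $m$ independent samples, without knowledge of $P$, into a classifier $F$ with either of the following guarantees. Each holds for every $P$, every $x$ and every label $y$.*

*(a) For binary labels,*
$$\mathbb P\big(\exists z\in B(x,\rho):F(z)\ne y\big)\le\bar e(x,y)+\sqrt{\Lambda/m}.$$

*(b) For any finite label set,*
$$\mathbb P\big(\exists z\in B(x,\rho):F(z)\ne y\big)\le4\,\bar e(x,y)+\exp(2\Lambda-m/8).$$

*In particular, $m_\alpha(\|\cdot\|,\rho)\le1+\Lambda/\alpha^2$.*

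**Proposition 1 (Overlap exponents).** *For $\rho\in(0,1)$ there are kernels with the following bounds.*

1. *For every norm, $\Lambda\le d\log(1/\gamma)$.*
2. *For $\ell_p$ with $1\le p\le\infty$ and $\rho\le1/4$, $\Lambda\le\log2+C_p\,d\rho^{\min(p,2)}$.*
3. *For $\ell_1$ and $\ell_\infty$, $\Lambda\le C\,d\log\big(e+\log(1/\gamma)\big)$.*

**Remark (Interpretation).** Part (a) of Theorem 1 keeps the coefficient $1$ on EAR that the nesting assumption gives. The assumption is replaced by more data and a smaller radius. Part (b) shows that the additive error decays exponentially once $m$ exceeds a constant multiple of $\Lambda$. The proofs are in Appendix A.

## 4 The Limits of EAR as a Robustness Guarantee

We now bound the price from below. Call a family $\mathcal P$ of separated distributions *$(\delta,m)$-hard at $n$* if
$$\mathrm{EAR}^*(\mathcal P,n)\le\delta\qquad\text{and}\qquad\mathrm{ASR}^*_\rho(\mathcal P,mn)\ge\tfrac12-\delta .$$
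On such a family, $n$ samples nearly eliminate EAR, while $mn$ samples leave every learner near chance under attack.

### 4.1 Warm-up: A threshold with erased digits

Suppose each sample reveals the binary expansion of an unknown threshold, with each digit erased independently with probability $\delta$. Comparing a fixed point with the threshold requires only the first digit at which they differ. One sample therefore gives EAR at most $\delta$. Being correct at all points requires every digit. If the expansion is long, some digits are erased in all the samples.

**Proposition 2 (No conversion at equal radius).** *For every norm on $\mathbb R^d$ and every $\delta\in(0,1/4)$, there is a family $\mathcal P$ of separated distributions with*
$$\mathrm{EAR}^*(\mathcal P,1)\le\delta\qquad\text{and}\qquad \mathrm{ASR}_1^*(\mathcal P,N)\ge\tfrac12-\delta\quad\text{for all }N.$$
*Hence $m_\alpha(\|\cdot\|,1)=\infty$ for every $\alpha\in(0,1/2)$.*

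### 4.2 Generalization to high dimensions

Let the two classes lie on spheres in unknown orthogonal subspaces. Inner products with one example from each class will usually classify a fixed perturbed point. An attacker who sees the training set can instead delete the component of the test point that lies in the span of the training examples. This component is short, and the remainder carries no information about the label. Milman's quotient-of-subspace theorem transfers the example to every norm.

**Theorem 2 (A linear price for every norm).** *For each $\delta\in(0,1/4)$ there are $c>0$ and $n_0$ with the following property. For every norm on $\mathbb R^d$, every $\rho\in(0,1)$, every $n\ge n_0$ and every integer $1\le m\le c\,d\rho^2$, some family is $(\delta,m)$-hard at $n$. Consequently,*
$$c_\alpha\,d\rho^2\le m_\alpha(\|\cdot\|,\rho)\le1+\alpha^{-2}\,d\log\frac1{1-\rho}.$$

### 4.3 Characterizing the price for $\ell_p$ attacks

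Define
$$\Psi_p(d,\rho)=d\,\rho^{\min(p,2)}\cdot\begin{cases}1+\log\dfrac1{1-\rho},&1<p<\infty,\\[3mm]\log\Big(e+\log\dfrac1{1-\rho}\Big),&p\in\{1,\infty\}.\end{cases}$$

**Theorem 3 (The price for $\ell_p$ attacks).** *Fix $p\in[1,\infty]$ and $\alpha\in(0,1/2)$. Uniformly over $d\ge2$ and $\rho\in(0,1)$,*
$$m_\alpha(\ell_p^d,\rho)=\Theta_{p,\alpha}\big(1+\Psi_p(d,\rho)\big).$$
*Moreover, for each $\delta\in(0,1/4)$, every $n\ge n_0(\delta)$ and every integer $1\le m\le c_{p,\delta}\Psi_p(d,\rho)$, some family is $(\delta,m)$-hard at $n$.*

**Remark (Three regimes).** For $\ell_2$ and $\ell_\infty$, a constant factor more data suffices in the worst case exactly when $\rho=O(d^{-1/2})$. Keeping a constant fraction of the radius costs a factor of order $d$. As $\rho\to1$, the two norms separate. A round ball has many disjoint shallow caps, each of which can host its own conflict, whereas conflicts with a cube differ mainly in their length scales.

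The square root in Theorem 1(a) is also of the right order over an exponentially long range of $m$.

**Proposition 3 (Sharpness of the additive term).** *For $\ell_\infty^d$ with $d\ge10$, $\rho=3/4$ and $d\le m\le e^{d/5}$, there is a family with*
$$\mathrm{ASR}^*_\rho(\mathcal P,m)\ge\mathrm{EAR}^*(\mathcal P,1)+\tfrac1{16}\sqrt{d/m}.$$

The proofs are in Appendix B. The families in Theorem 2 are built from subspaces. The other lower bounds use artificial families in which the location of a sample carries side information.

## 5 Related work

**EAR and ASR.** The starting point is Proposition 3 of Anonymous (2027), which identifies the two risks under nested error events. Theorem 1 removes that assumption by changing the learner. Theorems 2 and 3 give the worst-case cost of doing so.

**Sample complexity of robust learning.** Schmidt et al. (2018) found a gap of order roughly $\sqrt d$ between clean and robust learning in a Gaussian model. Bhattacharjee et al. (2021) found a gap of order $d$ for linear classification of separated data. Those results compare clean and robust accuracy on particular families. We compare two attackers and bound the gap for all families. For distribution-free learning of VC classes, robustness can be obtained from non-robust PAC learners (Montasser et al., 2020), and ordinary VC rates suffice (Hanneke & Shaeiri, 2026; see also Montasser, 2026). Our input is a learner that is only known to work on the family at hand. Allowing a loss in radius follows the tolerant model of Ashtiani et al. (2023).

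**Adaptive queries.** Taking about $d$ independent copies to answer all queries at once is a known technique for randomized data structures (Cherapanamjeri & Nelson, 2020). A union bound over a net gives $O(d\log(2/\gamma))$ copies in our setting too. What is new here is the overlap exponent, the smaller rates it yields, and lower bounds against all learners. The attack in Theorem 2 is related to attacks on linear sketches (Hardt & Woodruff, 2013).

**Tools.** Voting over noise comes from randomized smoothing (Cohen et al., 2019), which Horváth et al. (2022) combine with ensembles. Our change of measure is the usual PAC-Bayes argument (Catoni, 2007). Random thresholding is the level-set argument used for adversarial risks by Bungert et al. (2023). The point–rectangle configuration in Appendix B.4 is of the kind used by Chazelle (1990) for range searching.

## 6 Conclusion

A small EAR can always be converted into a small ASR at any smaller radius. At a fixed ratio of radii, the worst-case cost is a factor of order $d$ in sample size for every norm. For $\ell_p$ attacks we found the order of this factor at every ratio. We have not determined its full dependence on $\rho$ for general norms. In particular, it remains open whether the best overlap exponent always gives the right order.

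## References

Anonymous. Expected adversarial risk: A data-centric view of adversarial purification. Under review at *ICLR*, 2027.

H. Ashtiani, V. Pathak, and R. Urner. Adversarially robust learning with tolerance. *ALT*, 2023.

R. Bhattacharjee, S. Jha, and K. Chaudhuri. Sample complexity of robust linear classification on separated data. *ICML*, 2021.

L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *Journal of the ACM*, 1990.

Y. Cherapanamjeri and J. Nelson. On adaptive distance estimation. *NeurIPS*, 2020.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

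O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Arkiv för Matematik*, 1956.

M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

M. Z. Horváth, M. N. Müller, M. Fischer, and M. Vechev. Boosting randomized smoothing with variance reduced classifiers. *ICLR*, 2022.

V. D. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. *Proceedings of the AMS*, 1985.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, and N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. *NeurIPS*, 2020.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

## A Proofs of Section 3

### A.1 Proof of Theorem 1

Let $f_1,\dots,f_m$ be the independent outputs of $A$, and put
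$$\hat e(z,y)=\frac1m\#\{i:f_i(z)\ne y\}.$$
Let $\nu_x$ have density $g(\cdot-x)^2$. For $\|x-x'\|\le2\rho$, let $\pi_{x,x'}$ have density
$$\frac{g(z-x)g(z-x')}{c_{x,x'}},\qquad c_{x,x'}=\int g(z-x)g(z-x')\,dz\ge \exp(-\Lambda).$$
This probability measure is symmetric in $x,x'$ and supported in $B(x,1)\cap B(x',1)$. Define the score
$$S(x,y)=\sup_{x'\in B(x,2\rho)}\int\hat e(z,y)\,\pi_{x,x'}(dz)\in[0,1].$$
It is continuous in $x$, since translation is continuous in $L^2$.

**Step 1: Conflicting points cannot both have small scores.** If $y\ne y'$, then $\hat e(z,y)+\hat e(z,y')\ge1$ for every $z$. Integrating against $\pi_{x,x'}$ gives
$$S(x,y)+S(x',y')\ge1\qquad\text{whenever }\|x-x'\|\le2\rho,\ y\ne y'. \tag{1}$$

**Step 2: The score is controlled by EAR.** The formula for the density gives
$$\mathrm{KL}(\pi_{x,x'}\|\nu_x)+\mathrm{KL}(\pi_{x,x'}\|\nu_{x'})=-2\log c_{x,x'}\le2\Lambda.$$
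Both terms are nonnegative, so the first is at most $2\Lambda$. Fix $(x,y)$ and $t>0$, and set
$$\Xi=\int\exp\big(t(\hat e(z,y)-e(z,y))\big)\,\nu_x(dz).$$
The Donsker–Varadhan inequality states that $\int h\,d\pi\le\mathrm{KL}(\pi\|\nu)+\log\int \exp(h)\,d\nu$ for bounded $h$. Applying it for every $x'$ yields
$$S(x,y)\le\bar e(x,y)+\frac{2\Lambda+\log\Xi}{t}. \tag{2}$$
For fixed $z$, the quantity $\hat e(z,y)$ is an average of $m$ independent Bernoulli variables with mean $e(z,y)$. Hoeffding's lemma and Fubini's theorem give $\mathbb E\,\Xi\le\exp(t^2/(8m))$. By Jensen's inequality with $t=4\sqrt{\Lambda m}$,
$$\mathbb E\,S(x,y)\le\bar e(x,y)+\sqrt{\Lambda/m}. \tag{3}$$

**Step 3: Rounding.** For (a), draw an independent uniform $U\in[0,1]$ and set
$$G_0=\{x:S(x,0)<U\},\qquad G_1=\{x:S(x,1)<1-U\}.$$
By (1), the open sets $G_y+\rho B$ are disjoint. Let $F=y$ on $G_y+\rho B$, and give $F$ a fixed label elsewhere. An attack on $(x,y)$ can succeed only if $x\notin G_y$. This event has probability $\mathbb E\,S(x,y)$, so (3) proves (a).

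For (b), use $G_y=\{x:S(x,y)<1/2\}$ instead. The claim is trivial if $\bar e(x,y)>1/4$. Otherwise, (2) with $t=m$ and Markov's inequality give
$$\mathbb P\big(S(x,y)\ge\tfrac12\big)\le\mathbb P\big(\log\Xi\ge m/4-2\Lambda\big)\le\exp(2\Lambda-m/8).$$

Finally, average (a) over $(x,y)\sim P$ and take $m=\lceil\Lambda/\alpha^2\rceil$ to bound $m_\alpha$. $\square$

### A.2 Proof of Proposition 1

All kernels below are even. Writing $w=v/2$, so that $\|w\|\le\rho$, their overlap is $\int g(w+u)g(w-u)\,du$.

**Every norm.** Take $g$ constant on $B$. Both $w+u$ and $w-u$ lie in $B$ when $u\in\gamma B$. The overlap is therefore at least $\gamma^d$.

**Small radius, $p<\infty$.** Put $q=\min(p,2)$ and $G(z)=\exp(-\sum_i|z_i/\sigma|^q)$, and take $g\propto G\,\mathbb I_B$. A random vector $u$ with density proportional to $G^2$ has $\mathbb E\|u\|_p^p=C_p\,d\sigma^p$. Choose $\sigma=c_pd^{-1/p}$ so that $\|u\|_p\le1/2$ with probability at least $1/2$. For such $u$ we have $w\pm u\in B$.

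For $q\le2$,
$$|a+b|^q+|a-b|^q\le2(a^2+b^2)^{q/2}\le2|a|^q+2|b|^q.$$
Hence the overlap is at least $\frac12\exp(-2\|w\|_q^q/\sigma^q)$. Hölder's inequality gives $\|w\|_q^q\le d^{1-q/p}\rho^q$, which proves the claim.

**The cube.** Overlaps of product kernels multiply, so it suffices to treat $d=1$.

For $\rho\le1/4$, take $g(t)=\cos(\pi t/2)$ on $[-1,1]$. Then $\|g-g(\cdot-v)\|_2^2\le v^2\|g'\|_2^2\le\pi^2\rho^2$. The overlap is at least $1-\pi^2\rho^2/2\ge\exp(-10\rho^2)$.

For general $\rho$, take $g\propto G$ with $G(t)=(1-|t|+\gamma)^{-1/2}$ on $[-1,1]$. Then $\int G^2=2\log(1+1/\gamma)$. For $0\le v\le2\rho$, the interval $[v-1,1]$ has length $\ell\ge2\gamma$, and $G(t)G(t-v)\ge1/(\ell+\gamma)$ on it. Thus $\int G(t)G(t-v)\,dt\ge2/3$, and $\Lambda\le\log\big(3\log(1+1/\gamma)\big)$.

**The cross-polytope.** Put $L=1+\log(1/\gamma)$ and take $g\propto G$, where
$$G(z)^2=\frac{\mathbb I_B(z)}{1-\|z\|_1+\gamma}\prod_{i=1}^d\frac1{|z_i|+\gamma/d}.$$

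We first bound $\int G^2$. Let $I_k$ be the integral of $\prod_{i\le k}(|z_i|+\gamma/d)^{-1}$ over the unit ball of $\ell_1^k$. Bounding the indicator of that ball by $\exp(d-d\|z\|_1)$ gives
$$I_k\le e^d\Big(2\int_0^\infty\frac{e^{-t}}{t+\gamma}\,dt\Big)^k\le e^d(4L)^k.$$
The region $\|z\|_1\le1/2$ contributes at most $2I_d$. Elsewhere some $|z_i|$ is at least $1/(2d)$. Its factor in the product is at most $2d$, and integrating $(1-\|z\|_1+\gamma)^{-1}$ over $z_i$ gives at most $2L$. Therefore
$$\int G^2\le2I_d+4d^2L\,I_{d-1}\le(CL)^d.$$

Next put $b=1-\|w\|_1\ge\gamma$ and $a_i=|w_i|+b/(4d)$. Choose signs $\epsilon_i$ with $\epsilon_iw_i=|w_i|$, and let
$$\Omega=\big\{u:\ |u_i|\le a_i\text{ for all }i,\ \ |\langle\epsilon,u\rangle|\le b/2\big\}.$$
For $u$ uniform on the box $\prod_i[-a_i,a_i]$, the variable $\langle\epsilon,u\rangle$ is symmetric, unimodal and supported in $[-1,1]$. Hence $\operatorname{vol}\Omega\ge\frac b2\prod_i2a_i$.

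For $u\in\Omega$ we have $\epsilon_i(w_i\pm u_i)\ge-b/(4d)$, so
$$1-\tfrac32b\le\langle\epsilon,w\pm u\rangle\le\|w\pm u\|_1\le\langle\epsilon,w\pm u\rangle+\tfrac b2\le1.$$
Also $|w_i\pm u_i|+\gamma/d\le6a_i$. It follows that $G(w+u)G(w-u)\ge(3b)^{-1}\prod_i(6a_i)^{-1}$ on $\Omega$. The overlap of $g$ is thus at least $3^{-d}/(6(CL)^d)$, as required. $\square$

## B Proofs of Section 4

A $(\delta,m)$-hard family with $2\delta<1/2-\alpha$ violates the inequality in Definition 3.1. The lower bounds on $m_\alpha$ therefore follow from the statements about hard families. The upper bounds follow from Theorem 1 and Proposition 1.

### B.1 Proof of Theorem 2

Since $1\le m\le cd$, taking $c$ small lets us assume that $d$ is large. Put $k=\lfloor d/4\rfloor$.

Milman (1985) proved that every $d$-dimensional normed space has a quotient of a subspace that has dimension at least $d/2$ and is $C_0$-isomorphic to Euclidean space, where $C_0$ is absolute. Passing to a further quotient, we obtain a subspace $E\subset\mathbb R^d$ and a linear surjection $Q:E\to\mathbb R^{2k}$ with two properties. First, $|Qx|\le\|x\|$, where $|\cdot|$ is the Euclidean norm. Second, each $u$ has a preimage $L(u)$ with $\|L(u)\|\le C_0|u|$. Choose $L$ measurably, and let $T$ be a linear right inverse of $Q$.

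**Step 1: The family.** Put $R=100/\delta^2$. An orthogonal decomposition $\mathbb R^{2k}=V_0\oplus V_1$ into $k$-dimensional subspaces defines a *cell*, which is the law of
$$(X,y)=(T\xi+W,\;y).$$
Here $y$ is uniform, $\xi$ is uniform on the sphere of radius $R$ in $V_y$, and $W$ is independent and uniform on a large ball in $\ker Q$. The radius of this ball is fixed in Step 3. The classes of a cell are at least $\sqrt2R>2$ apart.

Let $n_0=\lceil2\log(4/\delta)\rceil$ and $J=\lfloor n/n_0\rfloor$. The family consists of all equal mixtures of $J$ cells, translated to fixed, widely separated locations. Each cell has its own decomposition.

**Step 2: Small EAR.** Given $z$, the learner identifies its cell and removes the translation. It takes a nearest point $z'\in E$ and sets $\zeta=Qz'$. If $z\in B(X,1)$, then $|\zeta-\xi|\le2$.

With probability at least $1-2\exp(-n_0/2)\ge1-\delta/2$, both labels occur among the training points of this cell. Let $\xi_0,\xi_1$ be the images under $Q$ of the first such points. The learner predicts the label $j$ that maximizes $|\langle\zeta,\xi_j\rangle|$.

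Fix $(X,y)$ and $z\in B(X,1)$. The projection of $\zeta$ on $V_y$ has length at least $R/2$, and its projection on $V_{1-y}$ has length at most $2$. A coordinate $\theta_1$ of a uniform unit vector in $\mathbb R^k$, $k\ge3$, satisfies $\mathbb E\theta_1^2=1/k$ and $\mathbb P(|\theta_1|\le t/\sqrt k)\le t$. With $\tau=R^{3/2}/\sqrt k$, this gives
$$\mathbb P\big(|\langle\zeta,\xi_{1-y}\rangle|\ge\tau\big)+\mathbb P\big(|\langle\zeta,\xi_y\rangle|\le\tau\big)\le\frac4R+\frac2{\sqrt R}\le\frac\delta2.$$
Hence $\mathrm{EAR}^*(\mathcal P,n)\le\delta$.

**Step 3: Large ASR.** Draw the decompositions independently from the rotation-invariant law, and condition on the cell of the test point. This cell contains $mn/J\le2n_0m$ training points on average. Except with probability $\delta/4$, it contains at most $N=\lceil8n_0m/\delta\rceil$ of them. At a loss of $\delta/4$, we may therefore give the learner exactly $N$ points from each class of this cell. For small $c$ we have $N<k$. The other cells are independent of this one.

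Let $H$ be the span of the images of these $2N$ points under $Q$. Write the test vector as $\xi=\xi'+\xi''$ with $\xi'\in H$ and $\xi''\in H^\perp$. Given the training data and $y$, the law of $\xi''$ is invariant under rotations of $H^\perp$. Moreover, $|\xi'|^2/R^2$ has the $\mathrm{Beta}(N/2,(k-N)/2)$ law for either label. Thus $\xi''$ and the training data are jointly independent of $y$.

Consider the attack
$$Z=X-L(\xi')=T\xi''+W+\big(T\xi'-L(\xi')\big).$$
The last term is a bounded vector in $\ker Q$ that is independent of $W$. If the ball of $W$ is large enough, dropping this term changes the joint law of the data, $y$ and $Z$ by at most $\delta/4$ in total variation. After it is dropped, every classifier errs with probability $1/2$.

Finally, for small $c$,
$$\mathbb P\big(\|L(\xi')\|>\rho\big)\le\frac{C_0^2R^2N}{k\rho^2}\le\frac\delta4.$$
The average ASR of every learner is therefore at least $1/2-\delta$. $\square$

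### B.2 Auxiliary lemmas

A *hint game* consists of a finite set $\Theta$ with a prior, labeled points $(x_\theta,y_\theta)$, and distributions $Q_\theta$ on a finite set of hints. It is *$\delta$-decodable* if some rule $\phi$ satisfies
$$\mathbb P_{H\sim Q_\theta}\big(\phi(H,z)\ne y_\theta\big)\le\delta\qquad\text{for all }\theta\text{ and all }z\in B(x_\theta,1).$$
Now draw $\theta$ from the prior and build a classifier from $s$ independent hints. Let $r_s$ be the infimum, over all ways of doing so, of the probability that it differs from $y_\theta$ somewhere in $B(x_\theta,\rho)$. The game is *$(\delta,s)$-hard* if it is $\delta$-decodable and $r_s\ge1/2-\delta$.

**Lemma 1 (From hints to samples).** *Given a $\delta$-decodable game, positive integers $n,m,s$, and $\lambda,\eta\in(0,1]$, there is a finite family of finitely supported, separated distributions with*
$$\mathrm{EAR}^*(\mathcal P,n)\le\delta+(1-\lambda)^n+\eta,$$
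$$\mathrm{ASR}^*_\rho(\mathcal P,mn)\ge r_s-\mathbb P\big(\mathrm{Bin}(mn,\lambda)>s\big)-\eta.$$

*Proof.* Take $J\ge mn/\eta$ and index the family by $(\theta_1,\dots,\theta_J)\in\Theta^J$. To draw a sample, choose $j\le J$ uniformly. With probability $\lambda$, let the message $M$ be a list of fresh independent hints $H_i\sim Q_{\theta_i}$, one for each $i\ne j$. Otherwise let $M$ be a blank symbol. Output
$$\big(x_{\theta_j}+o(j,M),\;y_{\theta_j}\big).$$
Choose the offsets $o(j,M)$ so far apart that the distribution is separated and $(j,M)$ can be read from any point within distance $1$ of the sample.

For the EAR bound, the learner reads $j$ from the query and subtracts the offset. It applies $\phi$ to the hint $H_j$ in the first training sample with a nonblank message. No such sample exists with probability $(1-\lambda)^n$. That sample has index $j$ with probability at most $1/J\le\eta$.

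For the ASR bound, draw the $\theta_i$ independently from the prior. Condition on the index $j$ and message of the test point, and on all $\theta_i$ with $i\ne j$. These are independent of $\theta_j$. Except with probability $mn/J\le\eta$, no training sample has index $j$. The training set then depends on $\theta_j$ only through one independent hint per nonblank message. If there are at most $s$ such messages, it can be simulated from $s$ hints. $\square$

Take $\eta=\delta$, $\lambda=\min\{1,\log(1/\delta)/n\}$ and $s=\lceil m\log(1/\delta)/\delta\rceil$. By Markov's inequality, a $(\delta,s)$-hard game gives a $(3\delta,m)$-hard family at every $n$. Up to constants depending on $\delta$, it thus suffices to construct hard games.

Say that a point $x$ *covers* $z$ if $z\in B(x,1)$. A *gadget of degree $D$* is a finite graph with at least one edge. Its vertices are labeled points, some of them *marked*, subject to three conditions.

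1. Each edge joins points with different labels at distance at most $2\rho$.
2. Each vertex that has a marked neighbor has degree at least $D$.
3. If $z$ is covered by vertices of both labels, then for some label exactly one vertex of that label covers $z$, and this vertex is marked. Fix one such vertex and call it the *owner* of $z$.

**Lemma 2 (From gadgets to hints).** *For $\delta\in(0,1/2)$, a gadget of degree $D$ gives a $\delta$-decodable game with*
$$r_s\ge\frac12-\frac12\sqrt{\frac{\kappa^s}{D}},\qquad\kappa=1+\frac{(1-2\delta)^2}{\delta(1-\delta)}\le\frac1\delta .$$
*In particular, the game is $(\delta,s)$-hard for $1\le s\le\log D/(3\log(1/\delta))$.*

*Proof.* Let $\theta$ be a uniform endpoint of a uniform edge. A hint consists of one independent bit for each marked vertex. The bit of $\theta$, if it has one, equals $1$ with probability $1-\delta$. Every other bit equals $1$ with probability $\delta$.

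If only one label covers $z$, the decoder outputs that label. If both do, it outputs the owner's label when the owner's bit is $1$, and the other label otherwise. A vertex $\theta$ covering such a $z$ either is the owner or has the other label. In both cases the error probability is $\delta$.

Let $\mathbb P_0$ be the law of $s$ hints in which all bits have mean $\delta$. Let $W_v$ be the density, relative to $\mathbb P_0$, of the hints when $\theta=v$. Under $\mathbb P_0$, the $W_v$ are independent with mean $1$. Marked vertices have $\mathbb E_0W_v^2=\kappa^s$, and unmarked vertices have $W_v=1$.

In an auxiliary experiment, draw a uniform edge $(a,b)$ with $a$ labeled $0$, and draw hints with density $W_aW_b$. The two attack balls meet, so every classifier fails on at least one endpoint. Given only $a$, the hints have density $W_a\overline W_a$, where $\overline W_a$ is the average of $W_b$ over the neighbors of $a$. The total variation distance from the true law given $\theta=a$ is
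$$\tfrac12\mathbb E_0|\overline W_a-1|\le\tfrac12\sqrt{\kappa^s/D},$$
by independence and condition 2. The same bound holds given only $b$. Averaging the two failure probabilities proves the bound on $r_s$. For the last claim, $s+2\le3s$ gives $\kappa^s/D\le\delta^2$. $\square$

### B.3 Proof of Proposition 2

**Lemma 3 (Erased digits).** *Let $0<\gamma\le1/4$ and $h=\lfloor\log_2(1/(2\gamma))\rfloor$. For every norm and every $\delta\in(0,1/2)$, there is a game that is $(\delta,s)$-hard for $1\le s\le\log h/(2\log(1/\delta))$.*

*Proof.* It suffices to work on the line. For a general norm, place the points on the span of a unit vector, and let the decoder first apply a functional of norm one that equals $1$ at this vector.

Let $\theta=(t,y)$ be uniform on $\{0,\dots,2^h-1\}\times\{0,1\}$, and put
$$x_\theta=4\gamma t+(2y-1)(1+\gamma),\qquad y_\theta=y.$$
A hint lists the $h$ binary digits of $t$, each erased independently with probability $\delta$.

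For $z\in B(x_\theta,1)$, put $u=\lfloor z/(4\gamma)\rfloor$. Then $y=\mathbb I\{u\ge t\}$. This determines $y$ if $u<0$ or $u\ge2^h$. Otherwise the decoder fills the erased digits of $t$ with those of $u$ and makes the comparison. It is correct if $u=t$, or if the leading digit at which they differ is not erased. So the game is $\delta$-decodable.

If $t'<t$, then
$$x_{(t',1)}-x_{(t,0)}=2+2\gamma-4\gamma(t-t')\in[0,2\rho].$$
Hence a classifier withstands attack at both $(t,0)$ and $(t,1)$ for at most one value of $t$. Each digit is erased in all $s$ hints with probability $\delta^s$, so this value is the true one with probability at most $(1-\delta^s/2)^h$. Since $y$ is independent of $t$ and the hints,
$$r_s\ge\tfrac12-\tfrac12\exp(-\delta^sh/2).$$
In the stated range, $\delta^sh\ge1/\delta\ge2\log(1/\delta)$. $\square$

*Proof of Proposition 2.* For each $N$, choose $\gamma$ so small that Lemma 3 gives a $(\delta/2,N)$-hard game at radius $1-\gamma$. Apply Lemma 1 with $n=\lambda=1$, $m=s=N$ and $\eta=\delta/2$. Since ASR increases with the radius, the resulting family has $\mathrm{EAR}^*(\mathcal P_N,1)\le\delta$ and $\mathrm{ASR}_1^*(\mathcal P_N,N)\ge1/2-\delta$.

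Translate these families into disjoint regions and take their union. One sample identifies the region, so the EAR bound persists. $\square$

### B.4 Proof of Theorem 3

Fix a sufficiently small $\gamma_0=\gamma_0(p)\le1/4$. Step 1 treats $\gamma\ge\gamma_0$, where $\Psi_p$ has order $d\rho^{\min(p,2)}$. Steps 2 and 3 treat $\gamma<\gamma_0$. There, by Lemma 2, a gadget with $\log D\ge c_p\Psi_p$ is enough.

**Step 1: Radius bounded away from one.** Theorem 2 covers $p\ge2$. For $p<2$, let $\theta=(t,y)$ be uniform on $\{0,1\}^d\times\{0,1\}$. Put $x_\theta=\Delta t$ and $y_\theta=y$, where $\Delta=2(\delta d)^{-1/p}$. A hint is $(i,t_i\oplus y)$ for a uniform coordinate $i$.

A perturbation of norm at most $1$ changes at most $\delta d$ coordinates by $\Delta/2$ or more. Rounding $z_i$ therefore recovers $t_i$, and hence $y$, with probability at least $1-\delta$.

Given $s$ hints, flip $y$ and all the sampled coordinates of $t$. This involution preserves the prior and the hints. It moves $x_\theta$ by at most $\Delta s^{1/p}$, which is at most $2\rho$ when $s\le\delta d\rho^p$. Every classifier then fails on at least one member of each pair, so $r_s\ge1/2$.

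**Step 2: Radius near one, $1<p<\infty$.** Uniform convexity of $\ell_p$ (Hanner, 1956) states that
$$\|(a+b)/2\|_p\le1-c_p\|a-b\|_p^{\max(p,2)}\qquad(a,b\in B).$$
Put $\eta=(\gamma/c_p)^{1/\max(p,2)}$. If $u$ is a unit vector and $z\in B\cap B(2\rho u,1)$, then taking $a=z$ and $b=2\rho u-z$ gives $\|z-\rho u\|_p\le\eta/2$.

Let $u_1,\dots,u_D$ be a maximal set of unit vectors with pairwise distances greater than $2\eta$. Since $\rho\ge1/2$, the sets $B\cap B(2\rho u_i,1)$ are disjoint. Join an unmarked vertex at $0$, labeled $0$, to marked vertices at the points $2\rho u_i$, labeled $1$. This star is a gadget of degree $D$.

By maximality, the balls $B(u_i,4\eta)$ cover the shell $B\setminus(1-2\eta)B$. The shell has at least a fraction $2\eta$ of the volume of $B$. Thus $D\ge\frac12(4\eta)^{-(d-1)}$. For $d\ge2$ and small $\gamma_0$, this makes $\log D$ at least a constant multiple of $d\log(1/\gamma)$.

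**Step 3: Radius near one, $p\in\{1,\infty\}$.** Lemma 3 covers $d\le4$. For $d\ge5$, put $k=\lfloor(d-1)/4\rfloor$. Let $r$ be the largest integer with $4r^{3r}\le1/\gamma$, and put $M=r^r$. For small $\gamma_0$ we have $r\ge2^{20}$ and $\log r\ge c\log\log(1/\gamma)$. We construct a gadget of degree $r^{k/4}/4$.

*Words and lines.* A *word* is an element of $\{0,\dots,r-1\}^r$. A *line* is a set of $r$ words that agree outside one position. There are $M$ words and $M$ lines. Each word lies on $r$ lines, and two distinct words lie on at most one common line.

Map a word $w$ to the pair $P(w)$ of integers obtained by reading it forward and backward in base $r$. A line prescribes a prefix and a suffix, and each of these confines one of the two integers to an interval. So a line has the form $\{w:l\le P(w)\le u\}$ with $l,u\in\{0,\dots,M-1\}^2$. Encode the word by $(P(w),-P(w))$ and the line by $(u,-l)$. Incidence is then coordinatewise order in $\mathbb Z^4$.

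*Embedding.* Let $a$ range over $k$-tuples of words, labeled $0$. Let $b$ range over $k$-tuples of lines, labeled $1$. Write $\hat a,\hat b\in\mathbb Z^{4k}$ for the concatenated encodings. Every entry of $\hat a-\hat b$ has absolute value less than $M$. Let $V(a,b)$ be the number of positions $i$ with $a_i\notin b_i$. We place the tuples in $\mathbb R^d$, padding with zeros, so that
$$V(a,b)=0\ \Rightarrow\ \|x_a-x_b\|\le2\rho,\qquad\|x_a-x_b\|\le2\ \Rightarrow\ V(a,b)\le k/M^2. \tag{4}$$

For $\ell_\infty$, take $x_a=2\rho\mathbf 1+3\gamma\hat a$ and $x_b=3\gamma\hat b$. If $V=0$, all entries of $x_a-x_b$ lie in $[0,2\rho]$. Otherwise some entry is at least $2\rho+3\gamma>2$.

For $\ell_1$, put $T=4kM$ and take
$$x_a=\frac{2\rho}T\Big(\hat a,\;T+\sum_j\hat a_j\Big),\qquad x_b=\frac{2\rho}T\Big(\hat b,\;\sum_j\hat b_j\Big).$$
Then
$$\|x_a-x_b\|_1=2\rho\Big(1+\frac2T\sum_j(\hat a_j-\hat b_j)_+\Big).$$
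This equals $2\rho$ when $V=0$. If it is at most $2$, then $V\le\gamma T/(2\rho)\le4kM\gamma\le k/M^2$. So (4) holds for both norms.

*Counting obstructions.* Join $a$ and $b$ when $V(a,b)=0$. This graph has $2M^k$ vertices and $M^kr^k$ edges. Call $(a,a',b,b')$ a *square* if $a\ne a'$, $b\ne b'$, and all four word–line pairs have $V\le k/M^2$.

A square has at most $4k/M^2$ exceptional positions, where one of the four incidences fails. At every other position, $a_i=a_i'$ or $b_i=b_i'$. Such a position can be completed in at most $2r^2$ ways given one vertex, and in at most $2r$ ways given an edge. An exceptional position can be completed in at most $M^3$ ways. Weighting each exceptional position by $M^{-3}$ shows that a given vertex lies in at most
$$(2r^2+1)^kM^{12k/M^2}\le(4r^2)^k$$
squares. Likewise, a given edge lies in at most $(2r+1)^kM^{12k/M^2}\le(4r)^k$ squares.

*Thinning.* Keep each vertex independently with probability $\lambda=r^{-3k/4}$. Then delete every vertex that belongs to a square of kept vertices. Given that both endpoints of an edge are kept, the probability that one of them is deleted is at most
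$$\lambda^2(4r)^k+2\lambda^3(4r^2)^k=(4r^{-1/2})^k+2(4r^{-1/4})^k<\tfrac12.$$
In expectation, more than $\lambda^2M^kr^k/2$ edges and at most $2\lambda M^k$ vertices survive. Some outcome therefore has more than $D=r^{k/4}/4$ times as many edges as vertices. Repeatedly removing vertices of degree less than $D$ leaves a nonempty graph of minimum degree at least $D$.

Mark all its vertices. Conditions 1 and 2 hold by construction. If a point were covered by two vertices of each label, these four vertices would form a square by (4). So condition 3 holds as well. This completes the proof of Theorem 3. $\square$

### B.5 Proof of Proposition 3

Join an unmarked vertex at $0$, labeled $0$, to marked vertices at $\frac32\epsilon$ for $\epsilon\in\{\pm1\}^d$, labeled $1$. A point covered by $\frac32\epsilon$ has sign vector $\epsilon$. This star is therefore a gadget of degree $2^d$.

Apply Lemma 2 with $\delta=\frac12-a$, where $a=\frac18\sqrt{d/m}\le\frac18$. Then
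$$\kappa=1+\frac{4a^2}{1/4-a^2}\le1+\frac{4d}{15m},\qquad\text{so}\qquad r_m\ge\tfrac12-\tfrac12e^{-d/5}.$$
For $d\ge10$ and $m\le e^{d/5}$, we have $a\ge\frac18\sqrt d\,e^{-d/10}>e^{-d/5}$. Hence $r_m-\delta>a/2$. Lemma 1 with $n=\lambda=1$, $s=m$ and sufficiently small $\eta$ gives a family whose gap is at least $a/2=\frac1{16}\sqrt{d/m}$. $\square$
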